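# The Propagation Depth of Local Consistency on Narrow Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkholz proved that the $k$-consistency test can require $\Omega(n^{k-1}d^{k-1})$ nested propagation steps on binary constraint networks with $n$ variables and domain size $d$. His networks are dense, and he asked how the test behaves on restricted classes. We show that, for every fixed $k\ge 3$ and all sufficiently large $n$ and $d$, this optimal bound is attained on a subgraph of the grid with $k$ rows. The subgraph is planar, has maximum degree 3 and has treewidth at most $k$. On graphs of treewidth $k-1$, by contrast, refutations have depth at most $n$.

On the same narrow graphs the test is PTIME-complete, with a domain size that depends only on $k$. We also deduce a trichotomy for minor-closed classes of constraint graphs. If $k$ is large enough for the class, and $d$ is large enough for $k$, then the worst-case depth is $O(1)$, $\Theta(\log n)$ or $\Theta(n^{k-1}d^{k-1})$.

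## 1 Introduction

A binary constraint network consists of $n$ variables, each with at most $d$ possible values, and of constraints on pairs of variables. The constrained pairs form the *constraint graph*. The *$k$-consistency test* [9] tries to refute a network by local reasoning. It discards an assignment to fewer than $k$ variables as soon as some further variable has no value left that can accompany it. If the empty assignment is discarded, the network has no solution.

One such propagation step may enable another. The *propagation depth* of a network is the number of nested steps needed to refute it. It bounds from below the running time of every propagation algorithm, however many processors are available. The depth is $O(n^{k-1}d^{k-1})$, because there are no more assignments to discard. Berkholz [3] constructed networks that match this bound. For $k\ge3$ their constraint graphs contain complete bipartite graphs with $\Omega(n)$ vertices on each side. He concluded by proposing to study restricted classes of structures, on which the depth might be small enough for the test to be parallelizable.

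We take up this question for restrictions on the constraint graph. If the graph has treewidth less than $k$, the test refutes every unsatisfiable network [7], and it does so in depth at most $n$. One might expect the depth to remain almost linear in $n$ when the treewidth is slightly larger. Two distant parts of a narrow graph interact through only a few variables, and for a fixed domain a finite automaton can decide satisfiability.

This expectation fails at the first opportunity. For every $k\ge 3$ and large enough domains, a grid with $k$ rows already supports depth $\Omega(n^{k-1}d^{k-1})$ (Theorem 1). Planarity, bounded degree and bounded pathwidth, even taken together, therefore improve the worst case by no more than a constant factor. Unless NC = PTIME, parallel algorithms that avoid propagation do not help either, because the outcome of the test is PTIME-complete on these grids (Theorem 2).

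## 2 Preliminaries

Throughout, $k$ is fixed and asymptotic notation may hide factors that depend on $k$. We write $[n]=\{1,\dots,n\}$.

### 2.1 Networks and Refutations

A *network* $N$ *on* a graph $G$ has a nonempty finite domain $D_x$ for each vertex $x$ and a relation $R_{xy}\subseteq D_x\times D_y$ for each edge $xy$. The vertices are called *variables*, and the *domain size* is $\max_x|D_x|$. A relation is allowed to be trivial. A partial assignment is *legal* if it satisfies every constraint on the variables that it assigns.

We use the refutations of [3]. The axioms are the illegal partial assignments. An assignment $p$ to at most $k-1$ variables may be derived if, for some variable $x$ and every $a\in D_x$, there is an earlier line $p_a\cup\{x\mapsto a\}$ with $p_a\subseteq p$. The *propagation depth* $\operatorname{depth}^k(N)$ is the least depth of a derivation of the empty assignment. If there is no such derivation, we put $\operatorname{depth}^k(N)=\infty$ and say that *$k$-consistency can be established*.

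The *$k\times n$ grid* has vertex set $[k]\times[n]$, with edges between points at distance 1. Its pathwidth, and hence its treewidth, is at most $k$: list the vertices column by column and take every $k+1$ consecutive vertices as a bag.

The *wall* $W_{k,n}$ is obtained from the $k\times 2n$ grid by deleting the edges between $(a,j)$ and $(a+1,j)$ with $a+j$ odd. It is planar, has maximum degree at most 3 and has pathwidth at most $k$. Contracting the edges between $(a,2l-1)$ and $(a,2l)$ turns it into the $k\times n$ grid.

### 2.2 Results and Related Work

**Theorem 1.** *For every $k\ge3$ there are $\varepsilon>0$ and integers $n_0,d_0$ with the following property. Let $n\ge n_0$ and $d\ge d_0$, and let $G$ be a graph with a $k\times n$ grid minor, for example $W_{k,n}$. Then there is a network $N$ on $G$, of domain size at most $d$, such that*
$$\varepsilon\, n^{k-1}d^{k-1}\le \operatorname{depth}^k(N)<\infty .$$

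The number of rows cannot be reduced. By Lemma 5 below, an unsatisfiable network on the $(k-1)\times n$ grid has depth at most $(k-1)n$, whatever its domain size.

**Theorem 2.** *For every $k\ge 3$ there is a constant $d$ such that the following problem is PTIME-complete under logspace reductions: given a network of domain size at most $d$ on a wall $W_{k,n}$, decide whether $k$-consistency can be established.*

Satisfiability of these networks can be decided in logarithmic space, by scanning the wall and remembering which assignments to the current column extend to the left. By Lemma 5, $(k+1)$-consistency is equivalent to satisfiability on them. On one and the same class of inputs, level $k$ of local consistency is thus PTIME-complete while level $k+1$ is in LOGSPACE.

For a graph class $\mathcal C$, let $D^k_{\mathcal C}(n,d)$ be the largest finite depth of a network with at most $n$ variables and domain size at most $d$ on a graph in $\mathcal C$. It is $0$ if no such network has finite depth.

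**Corollary 3.** *Let $\mathcal C$ be a minor-closed class of graphs.*

1. *If $\mathcal C$ omits some path, then $D^k_{\mathcal C}(n,d)=O(1)$ for all sufficiently large $k$.*
2. *If $\mathcal C$ contains all paths but omits some planar graph, then $D^k_{\mathcal C}(n,d)=\Theta(\log n)$ for all sufficiently large $k$ and all $d\ge2$.*
3. *If $\mathcal C$ contains all planar graphs, then $D^k_{\mathcal C}(n,d)=\Theta(n^{k-1}d^{k-1})$ for all $k\ge3$ and all $n,d$ that are sufficiently large in terms of $k$.*

*The implied constants depend only on $\mathcal C$ and $k$.*

The first two cases follow from standard arguments. The third is the new one.

The closest earlier result is the bound of Berkholz [3] for unrestricted constraint graphs. It extended a quadratic bound for $k=3$ by Ladkin and Maddux [16]. For $k=2$, depth $\Omega(nd)$ already occurs on cycles; see Berkholz and Verbitsky [4]. PTIME-completeness on unrestricted graphs is due to Kasif [13] for $k=2$ and to Kolaitis and Panttaja [15] for every fixed $k\ge2$.

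There are also superlinear lower bounds for related procedures. For the $k$-dimensional Weisfeiler–Leman algorithm, Grohe, Lichter, Neuen and Schweitzer [11] proved that $\Omega(n^{k/2})$ iterations can be needed. Curticapean, Liu, Neuen and Seppelt [6] raised this to $\Omega(n^{k-1})$. De Rezende et al. [8] constructed formulas of linear size whose narrow resolution refutations have superlinear depth. These theorems do not bound the treewidth of the instances. For fixed domain size, we know of no earlier superlinear lower bound on the depth of $k$-consistency on planar graphs or on graphs of bounded treewidth.

Our proof borrows several ideas. Simulating another game inside the existential pebble game goes back to [15, 2]. So does the principle, also central to [3], that a player who frees a pebble should forfeit his progress. Coprime periods are used in [4, 11]. Hiding a bit as a sum of shares is a standard device, used against probing adversaries in [12]. Parity constraints serve a similar purpose on graphs of large treewidth in [1].

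### 2.3 The Existential Pebble Game

The *existential $k$-pebble game* on $N$ is played by Spoiler and Duplicator. A position is a partial assignment, and we picture a pebble on each assigned variable. Play starts from the empty position.

In each round Spoiler first lifts pebbles so that at most $k-1$ remain. We call the remaining pebbles *stored*. He then pebbles an unassigned variable $x$, and Duplicator gives it a value from $D_x$. Spoiler wins as soon as the position is illegal.

**Lemma 4** ([3, Lemma 2]). *For every $t$, we have $\operatorname{depth}^k(N)\le t$ if and only if Spoiler can force a win in the existential $k$-pebble game on $N$ within $t$ rounds.*

The next lemma is a quantitative form of the familiar result of [7]. A proof is given in Appendix A.1.

**Lemma 5.** *Let $N$ be an unsatisfiable network on $G$. Suppose that $G$ has a rooted tree decomposition with bags of size at most $k$, in which the bags on any path from the root to a leaf contain at most $h$ variables in total. Then $\operatorname{depth}^k(N)\le h$.*

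## 3 The Construction

### 3.1 Overview of the Construction

Fix $k\ge3$ and put $r=k-1\ge2$. We start from a machine with $r$ heads. We translate it into a network that is a path, except that all variables share a few one-bit channels. We then implement the channels on a grid with $k$ rows. Both translations preserve the winner, and neither allows Spoiler to win faster.

**Definition 6.** A *machine* $\mathcal M$ has heads $0,\dots,r-1$, each on its own tape with cells $0,\dots,L$, and a finite set $\Sigma$ of *signals*. Head $i$ has a finite set $Q_i$ of states, and these sets are disjoint. Every state $q$ has a cell $\operatorname{cell}(q)$ and a signal $\operatorname{sig}(q)\in\Sigma$. Exactly one state of $Q_i$ lies in cell 0. This is the *initial state* $q_i$.

The machine also has a set of *rules* $(q,\bar\sigma,l,\Delta)$, where

- $q\in Q_i$ for some $i$, and $\bar\sigma=(\sigma_1,\dots,\sigma_{r-1})\in\Sigma^{r-1}$;
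- $l\in[L]$ and $|l-\operatorname{cell}(q)|=1$;
- $\Delta$ is a possibly empty set of states of $Q_i$ in cell $l$.

No two rules have the same first three entries. The *capacity* of $\mathcal M$ is the largest number of states that one head has in one cell.

Spoiler and Duplicator operate the machine by building a *run* $q_0,q_1,q_2,\dots$, which begins with the $r$ initial states. If its last $r$ entries are $q_s,\dots,q_{s+r-1}$, the *applicable* rules are those of the form
$$\bigl(q_s,\ (\operatorname{sig}(q_{s+1}),\dots,\operatorname{sig}(q_{s+r-1})),\ l,\ \Delta\bigr).$$
In one *step*, Spoiler chooses an applicable rule. If there is none, he loses. If he chooses a rule with $\Delta=\emptyset$, he wins. Otherwise Duplicator appends a state $q_{s+r}\in\Delta$.

Thus the heads move in cyclic order, and $q_s$ is a state of head $s\bmod r$. Let $\operatorname{time}(\mathcal M)$ be the least number of steps within which Spoiler can force a win, or $\infty$ if he cannot.

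**Definition 7.** A *broadcast network* has variables $x_1,\dots,x_n$ and a finite set of *channels*. Each value of each variable *writes* a specified bit on each of some channels. There are two kinds of constraints.

- For each $l<n$ there is an arbitrary *path constraint* between $x_l$ and $x_{l+1}$.
- No two variables may take values that write different bits on the same channel.

A broadcast network is an ordinary network on the complete graph. Its channels are not variables, so Spoiler cannot pebble them. The implementation on the grid has to preserve this feature.

### 3.2 The Two Simulations

In the first simulation each head is represented by one pebble. A head can be moved only while all $r$ heads are pebbled. A missing head can be recovered only by starting again.

**Lemma 8.** *Let $\mathcal M$ be a machine of capacity $m$. There is a broadcast network $N$ with $r+r2^r(L+1)$ variables, $r+3r|\Sigma|$ channels and domain size at most $(3rm+1)2^{3r|\Sigma|}$ such that*
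$$\operatorname{time}(\mathcal M)\le\operatorname{depth}^k(N)\le \operatorname{time}(\mathcal M)+2r .$$

*Proof.* The network has *selector channels* $\zeta_0,\dots,\zeta_{r-1}$ and *signal channels* $(\theta,\sigma)\in\mathbb Z_{3r}\times\Sigma$. We call $\theta$ a *clock* and always read clocks modulo $3r$. A value *raises* a signal channel if it writes 1 on it, and *denies* the channel if it writes 0.

The variables are $z_0,\dots,z_{r-1}$ and, for each head $i$ and each $\bar e=(e_0,\dots,e_{r-1})\in\{0,1\}^r$, a *track*
$$x^{i,\bar e}_0,\ x^{i,\bar e}_1,\ \dots,\ x^{i,\bar e}_L$$
with one variable per cell. A value of a track variable is either *vacant* or *occupied*. An occupied value *holds* a pair $(q,\theta)$ of a state and a clock, and it raises the channel $(\theta,\operatorname{sig}(q))$. The domains are as follows.

- The variable $z_j$ has the values 0 and 1. It writes its value on $\zeta_j$.
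- The variable $x_0^{i,\bar e}$ has one vacant value for each $j\in\{0,\dots,r-1\}$, which writes $1-e_j$ on $\zeta_j$. It also has one occupied value, which holds $(q_i,i)$ and writes $e_i$ on $\zeta_i$.
- For $l\ge1$, a value of $x_l^{i,\bar e}$ is vacant or holds some $(q,\theta)$ with $q\in Q_i$ in cell $l$ and $\theta\in\mathbb Z_{3r}$. In addition, it specifies a set of signal channels that it denies. This set is arbitrary, except that an occupied value may not deny the channel it raises.

Values write nothing else. We arrange the $z_j$ and the tracks in one path. The only nontrivial path constraints join neighbours on a track. They impose the following condition for both orders of the two neighbours $y$ and $x$.

> $(\ast)$ Suppose that $y$ holds $(q,\theta)$, that $x$ belongs to cell $l$, and that $(q,\bar\sigma,l,\Delta)$ is a rule. Then $x$ holds $(q',\theta+r)$ for some $q'\in\Delta$, or $x$ denies one of the *premises* $(\theta+j,\sigma_j)$, $j\in[r-1]$.

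The size bounds follow directly from the construction.

*Spoiler's strategy.* Spoiler pebbles $z_0,\dots,z_{r-1}$ and receives a vector $\bar e$. For $i=0,\dots,r-1$ he then pebbles $x_0^{i,\bar e}$ and lifts the pebble from $z_i$. At each of these queries the stored values write $e_j$ on $\zeta_j$ for every $j$. Duplicator must therefore choose the occupied value. After $2r$ rounds Spoiler has pebbles holding $(q_0,0),\dots,(q_{r-1},r-1)$.

Suppose now that his pebbles hold $(q_s,s),\dots,(q_{s+r-1},s+r-1)$, and that his optimal strategy for $\mathcal M$ chooses the rule $(q_s,\bar\sigma,l,\Delta)$. He pebbles cell $l$ of the track that holds $(q_s,s)$. The stored values raise all premises of the rule, so Duplicator cannot deny any of them. By $(\ast)$, she either loses or answers with a value holding $(q_{s+r},s+r)$ for some $q_{s+r}\in\Delta$. Spoiler lifts the pebble holding $(q_s,s)$ and continues. This proves the upper bound.

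*Duplicator's strategy.* Let $T<\operatorname{time}(\mathcal M)$ be an integer. Fix a strategy with which Duplicator survives $T$ steps of $\mathcal M$. We show that she survives $T$ rounds on $N$.

She maintains a run that follows this strategy. She may cut the run back to a prefix, and she extends it by at most one step per round. Hence the strategy supplies an answer whenever she needs one in the first $T$ rounds.

For an index $s\ge r$ of the run, let $F_s$ be the set of signal channels $(u,\sigma)$ such that
$$\bigl(s-r\le u\le s\ \text{ and }\ \sigma\ne\operatorname{sig}(q_u)\bigr)\qquad\text{or}\qquad s+r<u<s+2r. \tag{1}$$
The integers $s-r,\dots,s+2r-1$ represent each clock exactly once. In particular, $F_s$ contains no channel whose clock is one of $s+1,\dots,s+r$. Note also that $F_s$ depends only on $q_0,\dots,q_s$.

Duplicator labels each pebble that has an occupied value with an index of the run. She maintains three invariants.

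- **(I1)** The position is legal.
- **(I2)** A pebble with label $s$ holds $(q_s,s)$. If $s\ge r$, it denies exactly $F_s$.
- **(I3)** If $r$ pebbles have labels that are pairwise distinct modulo $r$, then these labels are $r$ consecutive integers.

The invariants hold initially, and lifting pebbles preserves them. Let Spoiler pebble a variable $x$.

**Case 1: $x=z_j$.** If a stored value writes a bit on $\zeta_j$, Duplicator answers with that bit. Otherwise she answers 0. The invariants are preserved.

**Case 2: $x=x_0^{i,\bar e}$.** Suppose first that for some $j$ no stored value writes $e_j$ on $\zeta_j$. She answers with the vacant value that writes $1-e_j$ on $\zeta_j$. This causes no conflict on a channel. It satisfies $(\ast)$ because it is vacant and no rule leads into cell 0.

Otherwise the stored values write $e_j$ on $\zeta_j$ for all $r$ indices $j$. At most $r$ pebbles are stored, and each value writes on at most one selector channel. So every stored pebble lies on some $z_j$ or in cell 0 of a track. In particular, no signal channel is denied, no variable of cell 1 is pebbled, and all labels are less than $r$. The occupied value of $x$ is therefore a legal answer. Duplicator gives it, labels the pebble $i$, and cuts the run back to $q_0,\dots,q_{r-1}$. All labels now lie in $\{0,\dots,r-1\}$, and (I2) and (I3) hold.

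**Case 3: $x=x_l^{i,\bar e}$ with $l\ge1$.** Call a rule $(q,\bar\sigma,l,\Delta)$ *enabled* if a stored pebble on a track neighbour $y$ of $x$ holds some $(q,\theta)$, and all premises $(\theta+j,\sigma_j)$ are raised by stored values.

If no rule is enabled, Duplicator answers with the vacant value that denies exactly the signal channels not raised by stored values. This causes no conflict on a channel. For every rule that leads from a stored pebble into $x$, the value denies a premise. Thus $(\ast)$ holds and the invariants are preserved.

Suppose that some rule $(q,\bar\sigma,l,\Delta)$ is enabled, with $y$ and $\theta$ as above. Then stored pebbles carry the clocks $\theta,\dots,\theta+r-1$, and these $r$ pebbles are all the stored ones. Their labels are distinct modulo $r$. By (I3), the labels are $s,\dots,s+r-1$ for some $s$. An interval of $r$ residues modulo $3r$ has a unique first element, so $\theta\equiv s$. It follows that $y$ has label $s$, that $q=q_s$, and that $\sigma_j=\operatorname{sig}(q_{s+j})$ for $j\in[r-1]$.

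Duplicator cuts the run back to $q_0,\dots,q_{s+r-1}$. The enabled rule is now applicable. She treats it as Spoiler's choice and obtains $q_{s+r}\in\Delta$ from her strategy. She answers with the value that holds $(q_{s+r},s+r)$ and denies $F_{s+r}$, and she labels the pebble $s+r$.

Invariant (I2) holds by construction. For (I3), any $r$ of the labels $s,\dots,s+r$ that are distinct modulo $r$ must omit $s$ or $s+r$, so they are consecutive. It remains to check legality. The stored pebbles belong to different heads, so $y$ is the only pebbled track neighbour of $x$.

- By (1), $F_{s+r}$ contains none of the raised channels $(u,\operatorname{sig}(q_u))$ with $s\le u\le s+r$.
- A stored pebble with label $u\ge r$ does not deny the newly raised channel, because $u<s+r\le u+r$. Pebbles with smaller labels deny nothing.
- Consider $(\ast)$ from $y$ to $x$. The enabled rule is satisfied because $q_{s+r}\in\Delta$. Any other rule $(q_s,\bar\sigma',l,\Delta')$ has $\sigma'_j\ne\operatorname{sig}(q_{s+j})$ for some $j$. Its premise $(s+j,\sigma'_j)$ lies in $F_{s+r}$.
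- Consider $(\ast)$ from $x$ to $y$. A rule can lead into the cell of $y$ only if that cell is not 0, and then $s\ge r$. The first premise of such a rule has clock $s+r+1$. Since $r\ge2$, this premise lies in $F_s$, so $y$ denies it.

The invariants therefore hold for $T$ rounds, which proves the lower bound. ∎

In the second simulation, column $l$ of the grid stores the value of $x_l$. Each channel is split into $k$ shares, one per row. Spoiler stores at most $k-1$ pebbles, so there is always a row in which Duplicator can change the shares.

**Lemma 9.** *Let $N$ be a broadcast network with $n$ variables, $c$ channels and domain size $d$. Let $G$ be a graph with a $k\times n$ grid minor. Then there is a network $N^*$ on $G$, of domain size at most $2^{rc}d$, such that*

1. $\operatorname{depth}^k(N^*)\ge\operatorname{depth}^k(N)$, *and*
2. *if $\operatorname{depth}^k(N)$ is finite, then so is $\operatorname{depth}^k(N^*)$.*

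*Proof.* Fix branch sets for the minor. A vertex in the branch set of $(a,l)$ is said to lie in *row* $a$ and *column* $l$. Each row and each column induces a connected subgraph. Each row meets each column, and consecutive columns are joined by an edge. Vertices outside the branch sets receive a single value and trivial constraints, and we ignore them.

A vertex in row $a$ and column $l$ takes as its values all triples $(b,\mu,w)$ of the following form.

- $b$ is a value of $x_l$.
- $\mu$ consists of bits $\mu(1,\gamma),\dots,\mu(k,\gamma)$ for each channel $\gamma$ on which $b$ writes. Their sum modulo 2 is the bit that $b$ writes on $\gamma$.
- $w$ consists of one bit $w(\gamma)$ for every channel $\gamma$. If $b$ writes on $\gamma$, then $w(\gamma)=\mu(a,\gamma)$.

Given $b$, there are at most $2^{r}$ choices per channel. This gives the bound on the domain size. An edge imposes each of the following conditions that applies to it.

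- If its ends lie in the same column, they have the same $b$ and $\mu$.
- If its ends lie in the same row, they have the same $w$.
- If its ends lie in columns $l$ and $l+1$, their $b$-components satisfy the path constraint between $x_l$ and $x_{l+1}$.

*Proof of 1.* Suppose that Duplicator can survive $T$ rounds on $N$. While playing on $N^*$ she maintains a position $p$ of the game on $N$. It assigns those $x_l$ whose columns carry a pebble. She also maintains a $k\times c$ matrix $S$ over $\mathbb F_2$, initially zero. Her invariant is that a pebble in row $a$ and column $l$ has the value $(p(x_l),\mu,w)$, where $\mu$ is the restriction of $S$ to the channels on which $p(x_l)$ writes, and $w$ is row $a$ of $S$. If $p$ is legal, then every such position of $N^*$ is legal.

When Spoiler lifts pebbles, she restricts $p$ accordingly. Now let him pebble a vertex in column $l$. If $x_l$ is not assigned by $p$, she extends $p$ by playing one round on $N$. During the first $T$ rounds this keeps $p$ legal. Put $b=p(x_l)$.

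Call a channel $\gamma$ *wrong* if $b$ writes a bit on $\gamma$ that differs from $\sum_aS(a,\gamma)$. The $b$-component of a stored pebble cannot write on a wrong channel. If it did, it would write the same bit as $b$, because $p$ is legal, and by the invariant this bit would equal $\sum_aS(a,\gamma)$.

Choose a row $a_0$ that contains no stored pebble. Duplicator flips $S(a_0,\gamma)$ for every wrong channel $\gamma$. This affects neither the $\mu$-component nor the $w$-component of any stored pebble. No channel is wrong any longer, so the invariant prescribes a value in the domain of the new vertex. She answers with this value, and in this way she survives $T$ rounds.

*Proof of 2.* Spoiler follows a winning strategy for $N$. In place of $x_l$ he pebbles a fixed vertex of column $l$, and he reads only the $b$-components of the answers. Unless he has already won, he eventually has two pebbles in different columns whose $b$-components violate a constraint of $N$. He lifts all other pebbles.

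Since $k\ge3$, he can *slide* either pebble along an edge, by pebbling the other end and then lifting the old pebble. Unless Duplicator loses at once, a slide within a column preserves $b$ and $\mu$, and a slide within a row preserves $w$.

If a path constraint is violated, he slides both pebbles within their columns to the ends of an edge that joins these columns. The resulting position is illegal.

Otherwise the two values write different bits on some channel $\gamma$. Their shares have different sums, so $\mu(a,\gamma)\neq\mu'(a,\gamma)$ for some $a$. He slides both pebbles within their columns into row $a$, where their $w$-components differ. He then slides one of them within row $a$ until it is adjacent to the other. Again the position is illegal. ∎

### 3.3 Proof of Theorem 1

We need a machine with two signals that runs for a long time. Let $A,B\ge4^r$ be integers. By Bertrand's postulate, for every $Y\ge4^r$ the interval $(Y/4^r,Y]$ contains at least $2r$ primes. We may therefore choose $2r$ distinct primes
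$$\alpha_0,\dots,\alpha_{r-1}\in(A/4^r,A],\qquad \beta_0,\dots,\beta_{r-1}\in(B/4^r,B].$$
Put $P_i=2\alpha_i\beta_i$, $\Sigma=\{0,1\}$ and $L=A+1$.

Apart from its initial state, head $i$ has the states $(u,\sigma)\in\mathbb Z_{P_i}\times\Sigma$. Such a state has *counter* $u$ and signal $\sigma$. Its cell is 1 plus the distance from $u$ to the nearest multiple of $2\alpha_i$. As the counter increases, the head moves back and forth between cells $1$ and $\alpha_i+1$, one cell at a time. Each cell corresponds to at most $2\beta_i$ counter values, so the capacity is at most $4B$. We give the initial state the counter $-1$ and the signal 0.

For every state of head $i$ and every $\bar\sigma$ there is exactly one rule. It leads to the cell of the incremented counter $u'=u+1$. Let $\sigma'=1$ if
$$u'\equiv-1 \pmod{P_i}\qquad\text{and}\qquad(i=0\ \text{ or }\ \sigma_{r-1}=1),$$
and let $\sigma'=0$ otherwise. The rule has $\Delta=\emptyset$ if $i=r-1$ and $\sigma'=1$. In all other cases it has $\Delta=\{(u',\sigma')\}$.

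In its $t$-th move a head computes $u'=t-1$. For $i\ge 1$, the entry $\sigma_{r-1}$ is the signal that head $i-1$ has just produced. By induction on $i$, head $i$ therefore obtains $\sigma'=1$ in its $t$-th move exactly when $P_0,\dots,P_i$ all divide $t$. Hence the running time is finite and
$$\operatorname{time}(\mathcal M)=r\cdot\operatorname{lcm}(P_0,\dots,P_{r-1})\ \ge\ \prod_{i}\alpha_i\beta_i\ \ge\ \left(\frac{AB}{16^{r}}\right)^{r}.$$

Now apply Lemma 8 and then Lemma 9. There is an integer $K$, depending only on $k$, such that the broadcast network has at most $KA$ variables and the final network has domain size at most $KB$. Let $n_0=d_0=4^rK$. Given $n\ge n_0$ and $d\ge d_0$, choose $A=\lfloor n/K\rfloor$ and $B=\lfloor d/K\rfloor$. Then $G$ has the grid minor that Lemma 9 requires. We obtain a network on $G$ of domain size at most $d$ whose depth is finite and at least
$$\left(\frac{nd}{4K^2\,16^{r}}\right)^{r}.$$
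Since $r=k-1$, this proves the theorem. ∎

### 3.4 Proof of Theorem 2

The problem is in PTIME, because only polynomially many assignments can be derived. For hardness we use alternating two-head automata, a special case of the multihead automata studied by King [14].

Such an automaton has a finite control and two read-only heads on a word with end markers. Both heads start on the left marker and never leave the word. There are five kinds of control states.

- In a *moving* state, the two scanned symbols determine the next control state and a displacement in $\{-1,0,1\}$ for each head.
- In an *existential* or a *universal* state, Spoiler or Duplicator, respectively, chooses one of two next control states. The heads do not move.
- In an *accepting* or a *rejecting* state, the computation stops.

The word is accepted if Spoiler can force an accepting state. The following routine translation is proved in Appendix A.2.

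**Lemma 10.** *Fix an alternating two-head automaton. From an input word one can compute in logarithmic space a machine $\mathcal M$ such that $\operatorname{time}(\mathcal M)<\infty$ if and only if the word is accepted. The capacity and the number of signals of $\mathcal M$ are bounded independently of the word.*

We reduce from the monotone circuit value problem, which is PTIME-complete under logspace reductions [10]. An instance is a list of gates. Each gate is a Boolean constant, or the AND or OR of two earlier gates. The question is whether the last gate is true.

Encode each gate by a block that consists of a separator, the type of the gate and, for AND and OR gates, the indices of its two inputs in unary. Concatenate these blocks in order.

The following fixed automaton evaluates the circuit. One head, the *active* head, first moves to the last block. At a constant gate, the automaton accepts if the constant is true and rejects otherwise. At an OR gate Spoiler chooses one of the two unary strings, and at an AND gate Duplicator does. The other head then returns to the left marker. For each symbol of the chosen string that the active head reads, the other head advances to the next separator. It thus arrives at the block of the chosen input and becomes the active head.

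By induction on the gates, Spoiler can force acceptance from a gate exactly when that gate is true.

Apply Lemmas 10, 8 and 9, taking $G=W_{k,n}$, where $n$ is the number of variables of the broadcast network. The resulting domain size depends only on $k$. Each constraint has bounded size and is determined by its position and by the states and rules of at most two adjacent cells. So the network can be written down in logarithmic space. Its depth is finite if and only if the circuit is true. As PTIME is closed under complement, the theorem follows. ∎

### 3.5 Proof of Corollary 3

Suppose that $\mathcal C$ omits the path on $t$ vertices. In a depth-first search forest of a graph in $\mathcal C$, every branch has fewer than $t$ vertices, and every edge of the graph joins a vertex to an ancestor. Take as the bag of a vertex the vertex together with its ancestors, and add a common root with an empty bag. For $k\ge t$, Lemma 5 gives depth at most $t$. This proves part 1.

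Suppose next that $\mathcal C$ omits a planar graph. By a theorem of Robertson and Seymour [17], its graphs have treewidth at most some constant $t$. By a theorem of Bodlaender [5], every $n$-vertex graph of treewidth at most $t$ has a rooted tree decomposition of height $O(\log n)$ with bags of size at most $3t+3$. For $k\ge3t+3$, Lemma 5 gives the upper bound in part 2.

For the lower bound, take a path $x_1,\dots,x_n$ of Boolean variables with equality constraints. Restrict $x_1$ to the value 0 and $x_n$ to the value 1. By Lemma 5 the depth is finite. Duplicator maintains indices $u<v$, initially $1$ and $n$. She answers 0 on the variables up to $x_u$ and 1 on those from $x_v$ onwards. When Spoiler pebbles a variable in between, she first moves the nearer of $u$ and $v$ to it. The gap $v-u$ shrinks by a factor of at most 2 per round, and the position is legal while $v-u\ge2$. She therefore survives $\Omega(\log n)$ rounds.

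Part 3 follows from the general upper bound and from Theorem 1, applied to the $k\times\lfloor n/k\rfloor$ grid. ∎

## 4 Conclusion

For every $k\ge3$ and sufficiently large domains, the worst-case propagation depth of $k$-consistency jumps from at most $n$ to $\Theta(n^{k-1}d^{k-1})$ between treewidth $k-1$ and treewidth $k$. The jump already occurs on planar graphs of maximum degree 3, where the test is also PTIME-complete. Among minor-closed classes, exactly those of bounded treewidth have depth $O(\log n)$ for all sufficiently large $k$.

Two questions remain. Our construction gives $d_0=2^{O(k^2)}$, and we do not know whether Theorem 1 holds with $d_0$ independent of $k$. Also, for a given $k$, our results do not determine the depth on minor-closed classes that have treewidth at least $k$ but omit some grid with $k$ rows. It would be interesting to know whether intermediate exponents of $n$ occur there.

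## A Appendix

### A.1 Proof of Lemma 5

For a node $t$, let $B_t$ be its bag and let $X_t$ be the union of the bags in its subtree. Call an assignment to $B_t$ *stuck* if it has no legal extension to $X_t$. Spoiler first pebbles the root bag. Since $N$ is unsatisfiable, the resulting assignment is stuck.

Suppose that the current assignment $p$ to $B_t$ is stuck but legal. We claim that for some child $t'$ of $t$, the restriction of $p$ to $B_t\cap B_{t'}$ has no legal extension to $X_{t'}$.

If not, choose such an extension for every child. These extensions agree with $p$ and with each other, because $X_{t'}$ meets $B_t$ and the sets of the other children only inside $B_t\cap B_{t'}$. Every edge within $X_t$ lies within $B_t$ or within some $X_{t'}$. So the extensions combine with $p$ to a legal assignment to $X_t$, which contradicts that $p$ is stuck.

Spoiler keeps the pebbles on $B_t\cap B_{t'}$ and pebbles the rest of $B_{t'}$. The new assignment is stuck at $t'$. At a leaf, a stuck assignment is illegal. Spoiler thus wins along one path from the root, and he pebbles each variable on that path at most once. Lemma 4 gives the bound. ∎

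### A.2 Proof of Lemma 10

Let the word have length $\ell$, including its end markers. Put $L=2\ell+1$ and represent position $j$ of the word by cell $2j$ of each tape. Heads 0 and 1 of the machine represent the two heads of the automaton. Any further heads are given displacement 0 throughout.

Call $r$ consecutive steps that start with head 0 a *sweep*. The first two sweeps bring all heads to cell 2. From then on, two sweeps simulate one step of the automaton. Between simulated steps, every head is in an even cell and its signal shows the corresponding symbol of the word. The signal of head 0 also shows the control state.

At the start of the first of the two sweeps, head 0 knows the control state and both scanned symbols, from its own state and the signal of head 1. Its rules depend on the kind of control state.

- For a moving state it has one rule with $|\Delta|=1$. The rule leads one cell in the direction of its displacement, or to the right if the displacement is 0.
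- For a universal state it has one rule, leading to the right. The set $\Delta$ has one state for each of the two next control states.
- For an existential state it has two rules with $|\Delta|=1$, one for each next control state. One leads to the left and the other to the right.
- For an accepting state it has one rule, leading to the right, with $\Delta=\emptyset$.
- For a rejecting state it has no rule.

The new signal of head 0 shows the next control state and both displacements. The displacements are 0 after a universal or existential state. Every other head then moves one cell in the direction of its own displacement, or to the right if that displacement is 0.

All heads are now in odd cells. Each records in its state which of the two neighbouring even cells represents its new position. In the second sweep it moves to that cell and shows the symbol found there, and head 0 retains the new control state. In all steps other than the one of head 0 described above, there is exactly one applicable rule, and it has $|\Delta|=1$.

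The players thus have exactly the choices that they have in the automaton. Spoiler wins precisely when an accepting state is reached. Apart from its cell, a state records an amount of information that depends only on the automaton, and the same holds for a signal. The rules at a cell depend only on the nearby symbols of the word, so they can be listed in logarithmic space. ∎
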